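# Smooth change point estimation with unknown exponent and nonparametric nuisance functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function $g(x)+h(x)(x-\theta)_+^q$ is observed under a random design. Döring and Jensen (2015) found the joint limit law of the least squares estimates of $(\theta,q)$ for known $g,h$ and fixed $q>0$. We let $g$ and $h$ be unknown Hölder functions, allow all parameters to vary with the sample size $n$, and include the jump $q=0$. We determine the joint limit law of a local least squares estimator in every regime. The change point estimator is governed by a compound Poisson process if $q\ln n$ stays bounded, by a fractional Brownian motion for larger $q$ below $1/2$, and by a normal law from $1/2$ on. Below $1/2$ the unknown functions do not alter its limit law. The rates for both parameters are minimax. One bootstrap interval for $\theta$ has asymptotically exact coverage, uniformly over jumps, cusps and kinks of unknown order.

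**Keywords** Regression · Change points · Semiparametric M-estimates · Minimax rate · Uniform asymptotic distribution · Bootstrap

## 1 Introduction

Locating the point at which a regression function starts to change gradually is a classical problem, see Hinkley (1971), Feder (1975) and Hušková (1999, 2001). Write $x_+^q:=x^q1_{(0,\infty)}(x)$. Döring and Jensen (2015, Theorems 3 and 4) obtained the joint limit law of the least squares estimates of $(\theta,q)$ for the regression function $(x-\theta)_+^q$ under a random design. Their rate for $\theta$ is $n^{1/(2q+1)}$, $\sqrt{n\ln n}$ or $\sqrt n$, according as $q<1/2$, $q=1/2$ or $q>1/2$. Apart from these two parameters the regression function must be known. Moreover, $q$ is fixed and positive, so the transitions at $q=0$ and $q=1/2$ are not described. We remove these restrictions.

Let $(X,\epsilon),(X_1,\epsilon_1),(X_2,\epsilon_2),\dots$ be i.i.d. with $X\in[0,1]$ and $E(\epsilon|X)=0$. We observe $X_i$ and
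$$Y_i=g(X_i)+h(X_i)(X_i-\theta)_+^q+\epsilon_i,\qquad 1\le i\le n.$$
Throughout we assume that
$$\text{the density } d_X \text{ of } X \text{ and } \sigma^2(x):=E(\epsilon^2|X=x)\text{ are continuous and positive on }[0,1],\tag{1}$$
$$\lim_{y\to\infty}\sup_xE(\epsilon^21_{\{|\epsilon|>y\}}|X=x)=0.\tag{2}$$

Let $\Sigma(\beta,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last one being Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $0<\bar q<\gamma$ and $L>2$. The parameter set $\mathcal F$ consists of all $f=(\theta,q,g,h)$ with
$$\theta\in[1/L,1-1/L],\quad q\in[0,\bar q],\quad g\in\Sigma(\gamma,L),\quad h\in\Sigma(\gamma-q,L),\quad |h(\theta)|\ge1/L.$$

The estimator uses a bandwidth $b=b_n$ such that, for some $\alpha_0>0$,
$$nb^{2\bar q+1}\ge n^{\alpha_0},\qquad nb^{2\gamma+1}=O(1).\tag{3}$$
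A pilot estimate $\tilde\theta_n$ is computed from $o(n)$ observations, see Sect. 2. For the remaining observations put $U_i:=(X_i-\tilde\theta_n)/b$. Let $I:=[-1,1]$, $T:=[-1/2,1/2]$ and $p:=\lceil\gamma\rceil-1$. Let $\mathcal P$ be the space of polynomials of degree at most $p$, and
$$\mathcal A:=\Big\{\textstyle\sum_{j=0}^p\alpha_ju^j:\ \sum_{j=1}^p|\alpha_j|\le|\alpha_0|\Big\}.$$
A nonzero member of $\mathcal A$ has no zero in $T$. For $\phi=(t,r,A,G)\in\Theta:=T\times[0,\gamma]\times\mathcal A\times\mathcal P$ put
$$F_\phi(u):=G(u)+A(u)(u-t)_+^r,\qquad M_n(\phi):=-\sum_{U_i\in I}(Y_i-F_\phi(U_i))^2.$$
Let $\hat\phi=(\hat t,\hat r,\hat A,\hat G)$ maximize $M_n$ among those $\phi\in\Theta$ for which $t$ is one of the $U_i$. A maximizer exists with probability tending to one; otherwise $\hat\phi\in\Theta$ is arbitrary. We set
$$\hat\theta_n:=\tilde\theta_n+b\hat t,\qquad \hat q_n:=\hat r.$$

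Our main results, Theorems 4 and 5, give the joint limit law of $(\hat\theta_n,\hat q_n)$ along sequences in $\mathcal F$. Every sequence has a subsequence that falls into one of their two regimes. This is what yields uniformly valid confidence intervals. We also show that $n^{(\gamma-q)/(2\gamma+1)}$ is the minimax rate for the exponent.

The fractional Brownian limit is well known in parametric cusp models, see Ibragimov and Has'minskii (1981, Chap. 6), Prakasa Rao (2004) and Chernoyarov et al. (2018). Döring (2015) treats a parametric asymmetric cusp with estimated degrees of smoothness. The compound Poisson limit is known for models that assume a jump, see Kosorok (2008, Chap. 14.5.1).

With a nonparametric smooth part, limit laws are available for changes of known integer order, see Müller (1992), Müller and Song (1997), Gijbels et al. (1999) and Bengs and Holzmann (2019). We borrow the two-stage scheme from this literature. For known order, the minimax rates for the location were studied in deconvolution models by Neumann (1997) and Goldenshluger et al. (2006, 2008). Our rates for $\theta$ agree with theirs, so an unknown exponent causes no loss of rate. Hušková et al. (2026) obtain consistency and rates for $g\equiv0$; their methods that use the power form take $q$ as known. We are not aware of an earlier joint limit law with unknown exponent and nonparametric $g,h$, or of one covering both transitions.

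Section 2 treats the pilot estimate and Sect. 3 the rates. The limit laws are derived in Sect. 4 and applied to confidence intervals in Sect. 5. Section 6 concludes. The lemmas are proved in the appendix. The letters $c,C$ denote positive constants that may change from line to line, and $\rightsquigarrow$ denotes convergence in distribution.

## 2 Consistency

Set aside $\lceil\ln^2n\rceil$ blocks of $n_0:=\lfloor n/\ln^3n\rfloor$ observations each. Put $b':=b/\ln n$ and $C_j:=[jb',(j+1)b')$. For each block and each $j\ge0$ with $(j+4)b'\le1$, fit a polynomial $\hat P_j\in\mathcal P$ by least squares to the observations in $C_j$. Let $D_j$ be the average of $Y_i-\hat P_j(X_i)$ over the observations of the block in $C_{j+3}$, with $D_j:=0$ if this is not well defined. The block *votes* for $j$ if $|D_j|>(b')^{\bar q}/\ln n$.

Let $\tilde\theta_n:=\tilde jb'$, where $\tilde j$ is the least index for which more than half of the blocks vote. If there is none, let $\tilde\theta_n:=1/2$. The vote is the familiar median-of-means device, and it lets us work with second moments only.

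**Lemma 1** *For large $n$ and all $f\in\mathcal F$, a block votes for $j$ with probability at most $1/4$ if $(j+4)b'\le\theta$, and with probability at least $3/4$ if $\theta\in C_{j+1}$.*

**Theorem 1** *We have $\sup_{f\in\mathcal F}P_f(|\tilde\theta_n-\theta|>4b/\ln n)\to0$. In particular, $\hat\theta_n$ is uniformly consistent.*

*Proof* For large $n$ there are at most $n$ indices. By Hoeffding's inequality, outside an event of probability $n\exp(-\ln^2n/8)$, no index with $(j+4)b'\le\theta$ has a majority, while the index with $\theta\in C_{j+1}$ has one. Then $\theta-4b'<\tilde\theta_n\le\theta$. □

**Rescaling.** Consider $f_n=(\theta_n,q_n,g_n,h_n)\in\mathcal F$ with $q_n\to q_0$. Everything below also holds along subsequences. The pilot is independent of the remaining data, and a limit relation valid for all deterministic centres within $4b/\ln n$ of $\theta_n$ is valid uniformly over them. By Theorem 1 we may therefore treat $\tilde\theta_n$ as deterministic, with $t_n:=(\theta_n-\tilde\theta_n)/b\to t_0:=0$. Put
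$$N:=nb\,d_X(\theta_n),\qquad a_n:=\frac{b^{q_n}h_n(\theta_n)}{\sigma(\theta_n)},\qquad \nu=\nu_n:=Na_n^2,\qquad e_i:=\frac{\epsilon_i}{\sigma(\theta_n)}.$$

Taylor expansion of $g_n$ and $h_n$ at $\theta_n$ gives, for $U_i\in I$,
$$Y_i=G_n(U_i)+\sigma(\theta_n)\big(a_n(F_{\phi_n}+R_n)(U_i)+e_i\big).$$
Here $G_n\in\mathcal P$, $\phi_n=(t_n,q_n,A_n,0)$, $A_n\to1$ in $\mathcal P$, and $\|R_n\|_\infty\le Cb^{\gamma-q_n}$. Hence $\nu\|R_n\|_\infty^2\le Cnb^{2\gamma+1}$.

Writing the fitted functions as $G_n+\sigma(\theta_n)a_nF_\phi$ is a reparametrization of $\Theta$ that leaves $(t,r)$ unchanged. With $\Delta_\phi:=(F_\phi-F_{\phi_n})1_I$, the estimator then maximizes
$$\tilde M_n(\phi):=\sum_i\Big(a_ne_i\Delta_\phi(U_i)+a_n^2(R_n\Delta_\phi)(U_i)-\tfrac12a_n^2\Delta_\phi^2(U_i)\Big).\tag{4}$$

From now on we use only that the pairs $(U_i,e_i)$ are i.i.d. for each $n$ and satisfy the following conditions.

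- **(R1)** The $U_i$ have intensity $Nw_n$ on $I$. The $w_n$ converge uniformly to a continuous positive $w$ with $w(t_0)=1$.
- **(R2)** $E(e_i|U_i)=0$, and $E(e_i^2|U_i=u)\to1$ uniformly on $I$. The conditional laws of $e_i^2$ are uniformly integrable over $u$ and $n$.
- **(R3)** $b\le1$, $N\asymp nb$, $|a_n|\asymp b^{q_n}$ and $\nu=Na_n^2\ge cn^{\alpha_0}$.
- **(R4)** $\phi_n\to\phi_0=(t_0,q_0,1,0)$ with $q_0<\gamma$, and $\sqrt\nu\|R_n\|_\infty=O(1)$.

We call this a *rescaled model*. We also admit the parametric version in which $I=[0,1]$, $T\subset(0,1)$ is a compact interval with $t_0$ in its interior, $\mathcal A=\{1\}$ and $\mathcal P=\{0\}$. Theorems 2, 4 and 5 will be proved for $(\hat t,\hat r)$ in every rescaled model.

We write $\phi=(t,\eta)$, where the vector $\eta$ lists $r$ and then the free coefficients of $A$ and $G$. The norms of $L^2(I,w)$ and $L^2(I,w_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$.

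## 3 Rate of convergence

A single equation defines the rate for all exponents. For real $s$ and $0\le\delta\le1$ let
$$k_{q,s}(x):=x_+^q-(x-s)_+^q,\qquad \omega_q(\delta)^2:=\int_0^1k_{q,\delta}(x)^2\,dx.$$
The function $\omega_q$ is continuous and strictly increasing. For large $n$ define $\delta_n$ and $\rho_n$ by
$$\nu_n\,\omega_{q_n}(\delta_n)^2=1,\qquad \rho_n:=b\delta_n.\tag{5}$$
Further let $H:=\min\{q_0+1/2,1\}$, $m_{q,\delta}(x):=\delta(\delta+|x|)^{q-1}$, and $c_q:=\int_0^\infty k_{q,1}^2$ for $q<1/2$.

**Lemma 2** *Let $\|\cdot\|_2$ be the norm of $L^2[-2,2]$. The first two statements hold uniformly in $q,r\in[0,\gamma]$ and $0<\delta\le1$.*

*(i) $|k_{q,s}|\le Cm_{q,\delta}$ for $|s|\le\delta$, $\ \|m_{q,\delta}\|_2\le C\omega_q(\delta)$, and $c\delta\le\omega_q(\delta)\le C\delta^{1/2+\min\{q,1/4\}}$.*

*(ii) $\|k_{r,\delta}-k_{q,\delta}\|_2\le C|r-q|\ln(2/\delta)\,\delta^{-|r-q|}\omega_q(\delta)$.*

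*(iii) Let $q\to q_0$ and $\delta\to0$ jointly. Then $\omega_q(s\delta)/\omega_q(\delta)\to s^H$, locally uniformly in $s\ge0$, and*
$$\omega_q(\delta)^2\sim\begin{cases}c_{q_0}\delta^{2q+1}&q_0<1/2\\ \frac14\delta^2\int_\delta^1x^{2q-2}dx&q_0=1/2\\ q_0^2\delta^2/(2q_0-1)&q_0>1/2.\end{cases}$$
*If $q_0\le1/2$, then $m_{q,\delta}/\omega_q(\delta)\to0$ uniformly outside each neighbourhood of $0$. If $q_0>1/2$, then $k_{q,\delta}/\omega_q(\delta)\to\sqrt{2q_0-1}\,x_+^{q_0-1}$ in $L^2[-2,2]$.*

In particular $c/\nu\le\delta_n\le C/\sqrt\nu$. With $\mu_n:=d_X(\theta_n)h_n(\theta_n)^2/\sigma^2(\theta_n)$ we get
$$\rho_n^{-1}\sim(c_{q_0}\mu_nn)^{1/(2q_n+1)}\quad(q_0<1/2),\qquad \rho_n^{-2}\sim\frac{q_0^2\,\mu_nnb^{2q_n-1}}{2q_0-1}\quad(q_0>1/2).\tag{6}$$
If $q_n=1/2+\lambda/\ln n$ and $b=n^{-\beta+o(1)}$, then $\rho_n=n^{-1/2+o(1)}$, and the substitution $x=n^{-z}$ yields
$$\rho_n^{-2}\sim\frac{\mu_nn}4\int_{\rho_n}^bx^{2q_n-2}dx\sim\frac{\mu_nn\ln n}{4}\int_\beta^{1/2}e^{-2\lambda z}dz.\tag{7}$$
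So the rate passes continuously through $q=1/2$, within a window of width $1/\ln n$.

We measure the distance from $\phi_n$ by $d_n(\phi):=\omega_{q_n}(|t-t_n|)+|\eta-\eta_n|$.

**Lemma 3** *For large $n$ we have $\|\Delta_\phi\|\ge c\,d_n(\phi)$ for all $\phi\in\Theta$. For each $x>0$ the class $\{\Delta_\phi:d_n(\phi)\le x\}$ has an envelope $D$ with $\|D\|\le Cx$ and $\|D\|_\infty\le C(1+x)$.*

Call a family of functions *elementary* if it is given by one formula in $u$ and finitely many real parameters, built from arithmetic operations, $\exp$, $\ln$ and case distinctions by inequalities. The scalar multiples of the functions $(F_\phi-F_{\phi'})1_I$ are an example.

**Lemma 4** *Let $\Delta$ range over a subset of a fixed elementary family, indexed by a Borel set of parameters, with an envelope $D$ vanishing outside $I$. Then*
$$E\sup\Big|a_n\sum e_i\Delta(U_i)\Big|\le C\sqrt\nu\|D\|,\qquad E\sup\Big|a_n^2\sum(R_n\Delta)(U_i)\Big|\le C\nu\|R_n\|_\infty\int_ID,$$
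$$E\sup\Big|a_n^2\sum\Delta^2(U_i)-\nu\|\Delta\|_n^2\Big|\le C\sqrt\nu\,\|D\|\,\|a_nD\|_\infty.$$

**Theorem 2** *Uniformly over $\mathcal F$,*
$$\hat\theta_n-\theta=O_P(\rho_n)\quad\text{and}\quad\hat q_n-q=O_P(\nu_n^{-1/2}).$$

*Proof* By compactness of $[0,\bar q]$ it suffices to treat a rescaled model. Let $E_n(\phi):=\tilde M_n(\phi)+\frac\nu2\|\Delta_\phi\|_n^2$. Lemmas 3 and 4 give
$$E\sup_{d_n\le2x}|E_n|\le C\sqrt\nu\,x\quad(x\le1),\qquad E\sup_{d_n\ge1}|E_n|/d_n^2\le C\sqrt\nu.$$
For the second bound we applied Lemma 4 to the uniformly bounded functions $\Delta_\phi/d_n(\phi)$.

Apply Markov's inequality on $\{d_n\ge1\}$ and on the shells $\{x\le d_n\le2x\}$ with $x=2^jy/\sqrt\nu\le1$, $j\ge0$. Together with the lower bound of Lemma 3 this gives
$$P\big(\tilde M_n(\phi)>-c\nu d_n(\phi)^2\text{ for some }\phi\in\Theta\text{ with }\sqrt\nu d_n(\phi)\ge y\big)\le C/y+C/\sqrt\nu.\tag{8}$$
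The same bounds show that $\sup_{\sqrt\nu d_n\le y}|\tilde M_n|=O_P(1)$ for each $y$.

The design point $t^\circ$ nearest to $t_n$ satisfies $|t^\circ-t_n|=O_P(1/N)$. By Lemma 2(i), $\nu d_n(t^\circ,\eta_n)^2=O_P(\nu/N)=O_P(1)$, so $\tilde M_n(t^\circ,\eta_n)=O_P(1)$. Since $\tilde M_n$ is continuous in $\eta$, (8) shows that $\hat\phi$ exists with probability tending to one and that
$$\sqrt\nu\,d_n(\hat\phi)=O_P(1).\tag{9}$$
Finally, Lemma 2(iii) and the monotonicity of $\omega_{q_n}$ give $\hat t-t_n=O_P(\delta_n)$. □

For $b=n^{-1/(2\gamma+1)}$ the rate for $q$ is $n^{(\gamma-q)/(2\gamma+1)}$. The rate for $\theta$ is $n^{1/(2q+1)}$, $\sqrt{n\ln n}$ or $n^{(\gamma-q+1)/(2\gamma+1)}$, according as $q<1/2$, $q=1/2$ or $q>1/2$. No estimator has a better rate.

**Theorem 3** *Let $\epsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$, and compute $\rho_n(f)$ and $\nu_n(f)$ with $b=n^{-1/(2\gamma+1)}$. There is $c>0$ such that for all $q_n\in[0,\bar q]$, all estimators $\check\theta,\check q$ and large $n$,*
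$$\sup_{f\in\mathcal F:\,q=q_n}P_f\big(|\check\theta-\theta|\ge c\rho_n(f)\big)\ge c,\qquad \sup_{f\in\mathcal F:\,|q-q_n|\le1/\ln n}P_f\big(|\check q-q|\ge c\,\nu_n(f)^{-1/2}\big)\ge c.$$

*Proof* Write $q=q_n$ and $u=(x-1/2)/b$. We start from the regression function $(x-1/2)_+^q=b^qu_+^q$, for which $\nu^{-1/2}\asymp b^{\gamma-q}$. For a small constant $s>0$ let
$$\Delta(u)=(u-s\delta_n)_+^q-u_+^q\qquad\text{or}\qquad\Delta(u)=u_+^{q'}-u_+^q,\quad q'=q\pm s/\sqrt\nu\in[0,\bar q].$$
Let $\chi$ be smooth, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The alternative is
$$b^q(u_+^q+\chi\Delta)=b^q(u_+^q+\Delta)+g_1,\qquad g_1:=-b^q(1-\chi)\Delta.$$
The first term on the right is $(x-1/2-s\rho_n)_+^q$ or $b^{q-q'}(x-1/2)_+^{q'}$, and $b^{q-q'}\to1$.

Since $\delta_n\le C/\sqrt\nu$ and $\bar q<\gamma$, we have $|\Delta^{(j)}(u)|\le Cs\nu^{-1/2}u^{\gamma-j}$ for $u\ge1/2$ and $j\le p+1$. Thus $g_1$ is a smooth function of $x$, vanishes for $x\le1/2$, and satisfies $|g_1^{(j)}(x)|\le Cs(x-1/2)^{\gamma-j}$ for $x>1/2$. Integrating the bound for $j=p+1$ gives the Hölder condition. So $g_1\in\Sigma(\gamma,L)$ for small $s$, and the alternative belongs to $\mathcal F$.

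Its values of $\rho_n$ and $\nu_n$ are asymptotically equal to those of the starting point. The Kullback–Leibler distance between the two samples is at most $C\nu\int_0^1\Delta^2\le C$. Hence every test between them has an error probability of at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). The parameters differ by $s\rho_n$ or $s/\sqrt\nu$, which proves both claims. □

## 4 Convergence in distribution

Let $B_H$ be a two-sided standard fractional Brownian motion and $W_H(s):=B_H(s)-|s|^{2H}/2$. For $H=1$ this means $B_1(s)=s\mathcal N$, with $\mathcal N$ standard normal.

**Lemma 5** *For $1/2\le H\le1$ the process $W_H$ has a.s. a unique maximizer $\tau_H$. Its law has no atoms, and $P(|\tau_H|\ge x)\ge P(|\mathcal N|\ge(2x)^H/2)$ for $x>0$. In particular, $\tau_H$ is not normal for $H<1$.*

Define
$$\psi_1(u):=-\sqrt{2q_0-1}\,(u-t_0)_+^{q_0-1}\quad(q_0>1/2),\qquad \psi_2(u):=(u-t_0)_+^{q_0}\ln|u-t_0|.$$
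Let $S_n$ and $S$ be the gradients of $F_\phi$ in $\eta$ at $\phi_n$ and $\phi_0$. The components of $S$ are $\psi_2$ and, except in the parametric version, $u_+^{q_0+j}$ and $u^j$ for $0\le j\le p$.

These functions, together with $\psi_1$ if $q_0>1/2$, are linearly independent on $I$. Indeed, in a vanishing linear combination the polynomial part must vanish to the left of $t_0$, and the other terms have different orders as $u\downarrow t_0$.

Let $\Gamma$ and $\bar\Gamma$ be the Gram matrices of $S$ and $(\psi_1,S)$ in $L^2(I,w)$. Let $\Pi$ be the projection onto the orthogonal complement of the components of $S$ other than $\psi_2$. Put
$$J:=\begin{cases}\operatorname{diag}(1,\|\Pi\psi_2\|^2)&q_0\le1/2\\ \big(\langle\Pi\psi_i,\Pi\psi_j\rangle\big)_{i,j=1,2}&q_0>1/2.\end{cases}$$
For the model $\mathcal F$ we have $w\equiv1$ and $t_0=0$, so $J$ depends only on $q_0$ and $p$.

The localized criterion is $Z_n(s,v):=\tilde M_n(t_n+s\delta_n,\eta_n+v/\sqrt\nu)$. With $\xi\sim\mathcal N(0,\Gamma)$ independent of $B_H$, and $\bar\xi\sim\mathcal N(0,\bar\Gamma)$, let
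$$Z(s,v):=\begin{cases}W_H(s)+v^T\xi-\frac12v^T\Gamma v&q_0\le1/2\\ (s,v^T)\bar\xi-\frac12(s,v^T)\bar\Gamma(s,v^T)^T&q_0>1/2.\end{cases}$$
The Taylor remainder enters through the bounded vectors $z_n:=\sqrt\nu\int_IR_nS_nw_n$. We call the model *undersmoothed* if $\sqrt\nu\|R_n\|_\infty\to0$. This holds when $nb^{2\gamma+1}\to0$, and it implies $z_n\to0$.

**Lemma 6** *Let $q_n\ln n\to\infty$. Then $N\delta_n\to\infty$. If the model is undersmoothed or $q_0\le1/2$, then $Z_n(s,v)-v^Tz_n\rightsquigarrow Z(s,v)$ in the supremum norm on every compact set.*

**Theorem 4** *Let $f_n\in\mathcal F$ with $q_n\to q_0\in[0,\bar q]$ and $q_n\ln n\to\infty$, and let $nb^{2\gamma+1}\to0$. Then*
$$\Big(\frac{\hat\theta_n-\theta_n}{\rho_n},\ \sqrt{\nu_n}\,(\hat q_n-q_n)\Big)\rightsquigarrow(\tau,\kappa),$$
*where the limit is as follows.*

*(i) For $q_0\le1/2$, $\tau=\tau_{q_0+1/2}$ and $\kappa\sim\mathcal N(0,1/J_{22})$ are independent.*

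*(ii) For $q_0\ge1/2$, $(\tau,\kappa)\sim\mathcal N(0,J^{-1})$.*

*For $q_0\le1/2$ the first component converges under (3) alone. All statements remain true if $M_n$ is maximized over every $t\in T$.*

*Proof* The vector $(\hat s,\hat v):=((\hat t-t_n)/\delta_n,\sqrt\nu(\hat\eta-\eta_n))$ is tight by the proof of Theorem 2. Pass to a subsequence with $z_n\to z$. By Lemma 6, $Z_n\rightsquigarrow Z+v^Tz$ on compact sets. This limit is continuous and has a unique maximizer, by Lemma 5 and positive definiteness.

By (8), the supremum of $Z_n$ over all of $\Theta$ is attained in a fixed compact set, with probability arbitrarily close to one. Here we use that $r>0$ on this set for large $n$, so that $Z_n$ is continuous there. Since $N\delta_n\to\infty$, the gaps between the design points in this set are $o_P(1)$ on the scale of $s$. Asymptotic equicontinuity therefore gives $Z_n(\hat s,\hat v)\ge\sup Z_n-o_P(1)$.

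By the argmax theorem (Van der Vaart and Wellner 1996, Theorem 3.2.2), every tight sequence of such near-maximizers converges in law to the maximizer of the limit. This applies to both versions of the estimator.

For $q_0\le1/2$ the maximizer is $(\tau_H,\Gamma^{-1}(\xi+z))$, whose first component does not involve $z$. Under undersmoothing $z=0$, and for $q_0>1/2$ the maximizer is then $\bar\Gamma^{-1}\bar\xi\sim\mathcal N(0,\bar\Gamma^{-1})$. By the Schur complement formula, $(\Gamma^{-1})_{11}=1/J_{22}$ and the leading $2\times2$ block of $\bar\Gamma^{-1}$ is $J^{-1}$. Finally $\tau_1=\mathcal N$, so (i) and (ii) agree at $q_0=1/2$. □

For example, take a fixed $f$, write $\mu=\mu_n$ and choose $b=n^{-1/(2\gamma+1)}$. Then (6) and (7) give
$$(c_q\mu n)^{1/(2q+1)}(\hat\theta_n-\theta)\rightsquigarrow\tau_{q+1/2}\qquad(0<q<1/2),$$
$$\sqrt{n\ln n}\,(\hat\theta_n-\theta)\rightsquigarrow\mathcal N\Big(0,\ \frac8\mu\cdot\frac{2\gamma+1}{2\gamma-1}\Big)\qquad(q=1/2).$$
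The first limit is the one Döring and Jensen obtain with known $g$ and $h$. The second differs from theirs only by the factor $(2\gamma+1)/(2\gamma-1)$ in the variance.

It remains to treat exponents of order at most $1/\ln n$. Now single observations matter, and we assume in addition that
$$\epsilon=\sigma(X)\zeta,\text{ where }\zeta\text{ is independent of }X\text{ and has a continuous distribution.}\tag{10}$$
In a rescaled model the corresponding condition is:

- **(R5)** $e_i=\sigma_n(U_i)\zeta_{n,i}$, where $\sigma_n\to1$ uniformly on $I$, $\zeta_{n,i}$ is independent of $U_i$, and $\zeta_{n,i}\rightsquigarrow\zeta$.

Let $\dots<\pi_0<0<\pi_1<\dots$ be the points of a unit Poisson process on $\mathbb R$. Let $\zeta_i$, $i\in\mathbb Z$, be independent copies of $\zeta$. The two families and $\xi$ are taken to be independent. For $a\ne0$ define
$$V(j):=\sum_{0<i\le j}(-a\zeta_i-a^2/2)+\sum_{j<i\le0}(a\zeta_i-a^2/2),\qquad j\in\mathbb Z.$$
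This random walk drifts to $-\infty$ in both directions and has no ties, so it has a unique maximizer $j^*$. Label the design points in increasing order with $U_{(0)}\le t_n<U_{(1)}$, and put $\pi_{n,j}:=N(U_{(j)}-t_n)$.

**Lemma 7** *Assume (R5), $q_n\ln n=O(1)$ and $a_nN^{-q_n}\to a$. Then $\delta_n=O(1/N)$. For every $y$, uniformly in $|j|\le y$ and $|v|\le y$ with $v_1\ge-\sqrt\nu q_n$,*
$$\tilde M_n(U_{(j)},\eta_n+v/\sqrt\nu)=V_n(j)+v^T(\xi_n+z_n)-\tfrac12v^T\Gamma v+o_P(1),$$
*where $\big((\pi_{n,j},V_n(j))_{|j|\le y},\xi_n\big)\rightsquigarrow\big((\pi_j,V(j))_{|j|\le y},\xi\big)$.*

**Theorem 5** *Assume (10) and $nb^{2\gamma+1}\to0$. Let $f_n\in\mathcal F$ satisfy*
$$q_n\ln n\to\lambda<\infty,\qquad e^{-\lambda}h_n(\theta_n)/\sigma(\theta_n)\to a,\qquad\sqrt{\nu_n}\,q_n\to\lambda'\in[0,\infty].$$
*Then*
$$\big(n\,d_X(\theta_n)(\hat\theta_n-\theta_n),\ \sqrt{\nu_n}\,(\hat q_n-q_n)\big)\rightsquigarrow\big(\pi_{j^*},\ \max\{\kappa,-\lambda'\}\big),$$
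*where $\kappa\sim\mathcal N(0,1/J_{22})$ is independent of $\pi_{j^*}$. The first component converges under (3) alone, and without the condition involving $\lambda'$.*

*Proof* We have $a_nN^{-q_n}=(nd_X(\theta_n))^{-q_n}h_n(\theta_n)/\sigma(\theta_n)\to a$, so Lemma 7 applies. Write $\hat t=U_{(\hat j)}$. By (9) and $\delta_n=O(1/N)$, both $\hat j$ and $\hat v$ are tight. On compact sets the only constraint on $v$ is eventually $v_1\ge-\sqrt\nu q_n$.

The expansion separates $j$ from $v$. Hence, with probability arbitrarily close to one for large $y$, the index $\hat j$ maximizes $V_n$ on $\{|j|\le y\}$ up to $o_P(1)$. Likewise $\hat v$ maximizes the quadratic part, under the constraint, up to $o_P(1)$. Strong concavity gives
$$\hat v_1=\max\{(\Gamma^{-1}(\xi_n+z_n))_1,-\sqrt\nu q_n\}+o_P(1).$$
Since $V$ has no ties, the continuous mapping theorem and $y\to\infty$ give $(\pi_{n,\hat j},\xi_n)\rightsquigarrow(\pi_{j^*},\xi)$. Finally $\pi_{n,\hat j}=nd_X(\theta_n)(\hat\theta_n-\theta_n)$, and $z_n\to0$ under undersmoothing. □

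For the purpose of locating it, a continuous change of order $\lambda/\ln n$ thus acts as a jump of height $e^{-\lambda}h(\theta)$.

**Corollary 1** *Let the regression function be $(x-\theta_n)_+^{q_n}$ and let $\sigma$ be constant. Estimate $(\theta,q)$ by least squares from the whole sample over $T\times[0,\gamma]$, with $\theta$ among the design points. Here $T\subset(0,1)$ is a compact interval, $\theta_n$ tends to an interior point $\theta_0$ of $T$, and $q_n\to q_0<\gamma$. Then the joint limits of Theorems 4 and 5 hold under the respective conditions on the parameters and errors, with $b=1$, $w=d_X/d_X(\theta_0)$ and $\Pi$ the identity. In the case of Theorem 4, $\theta$ may range over all of $T$.*

*Proof* This is the parametric rescaled model with $U_i=X_i$, $a_n=1/\sigma$ and $R_n=0$. □

Constant sequences give back the limit laws of Döring and Jensen (2015, Theorem 4).

## 5 Confidence intervals

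The data do not tell us which limit law to use, but a bootstrap makes the choice unnecessary. As in the jump model of Seijo and Sen (2011), the design is redrawn from a continuous law.

Let $n_I$ be the number of $U_i$ in $I$. Draw $n_I$ independent uniform points $U_i^*$ on $I$. Independently, draw $\epsilon_i^*$ with replacement from the centred residuals of the local fit. Put
$$Y_i^*:=\hat A(0)(U_i^*)_+^{\hat q_n}+\epsilon_i^*,$$
with $\hat A$ on the original scale of Sect. 1. Compute $\hat t^*$ from the pairs $(U_i^*,Y_i^*)$ in the same way as $\hat t$, and let $Q^*$ be its conditional quantile function. For $0<\alpha<1$ define
$$\mathcal I_n:=\big[\hat\theta_n-bQ^*(1-\alpha/2),\ \hat\theta_n-bQ^*(\alpha/2)\big].$$

**Theorem 6** *Assume (10) and $nb^{2\gamma+1}\to0$. Then*
$$\sup_{f\in\mathcal F}\big|P_f(\theta\in\mathcal I_n)-(1-\alpha)\big|\to0,$$
*and the length of $\mathcal I_n$ is $O_P(\rho_n)$ uniformly over $\mathcal F$.*

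*Proof* By passing to subsequences we may assume that $f_n$ satisfies the hypotheses of Theorem 4 or Theorem 5. Let $\hat\epsilon_i$ be the residuals and $\hat\sigma^2$ their empirical variance. By (9), Lemma 3 and (R4),
$$\sum_{U_i\in I}(\hat\epsilon_i-\epsilon_i)^2=\sigma^2(\theta_n)a_n^2\sum_{U_i\in I}(\Delta_{\hat\phi}-R_n)^2(U_i)=O_P(1).$$
By (10) and the law of large numbers, the empirical law of the centred residuals divided by $\sigma(\theta_n)$ therefore converges in probability to the law of $\zeta$, together with its second moment. With $N^*:=n_I/2$ and $a_n^*:=\hat A(0)/\hat\sigma$, we also have, in probability,
$$N^*/N\to1,\qquad a_n^*/a_n\to1,\qquad(\hat q_n-q_n)\ln n\to0.$$

Along a further subsequence all these relations hold almost surely. Given the data, the bootstrap sample divided by $\hat\sigma$ is then a rescaled model satisfying (R1)–(R5), with change point $0$ and no remainder. It lies in the same regime as $f_n$, with the same $q_0$.

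In the regime of Theorem 5 it also has the same $a$. In the regime of Theorem 4, Lemma 2(ii) and (iii) give $\nu^*\omega_{\hat q_n}(s\delta_n)^2\to s^{2H}$ for each $s>0$, so $\delta_n^*/\delta_n\to1$.

Thus $\hat t^*$ and $\hat t-t_n$ have the same limit law under the same deterministic norming. That law is continuous, by Lemma 5 or because each $\pi_j$ has a density. The distribution functions therefore converge uniformly, and the coverage tends to $1-\alpha$ (Van der Vaart 1998, Lemma 23.3). The bound on the length follows from the tightness of $\hat t^*/\delta_n$. □

## 6 Conclusions

The limit theory for a smooth change point extends to unknown Hölder functions $g$ and $h$, and it holds uniformly in the exponent. There are two transition windows of width $1/\ln n$, at $q=0$ and at $q=1/2$. Below $1/2$ the unknown functions slow down the estimation of the exponent but leave the limit law of the change point estimator intact. Above $1/2$ both parameters have nonparametric rates, and Theorem 3 shows that this cannot be avoided.

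Döring and Jensen (2015, Sect. 6) proposed the model $g_1(x)(\theta-x)_+^{q'}+h(x)(x-\theta)_+^q$ with unknown twice continuously differentiable $g_1$ and $h$. If $q<\gamma\le\min\{q',2\}$ and $h(\theta)\ne0$, its first term can serve as our $g$, so Theorems 2 and 4–6 apply. We do not treat $q'=q$ or the estimation of $q'$.

We have assumed an interior change point, a continuous positive design density, and known bounds $\bar q<\gamma$. Adaptation to $\gamma$ and a closed form for the law of $\tau_H$ are not addressed here.

## Appendix

*Proof of Lemma 1* Write $\vartheta:=(b')^{\bar q}/\ln n$. By (3), both $(n_0b')^{-1/2}$ and $(b')^\gamma$ are $o(\vartheta)$. By Chebyshev's inequality, the following holds with probability $1-o(1)$, uniformly in $j$. The numbers of observations in $C_j$ and $C_{j+3}$ are of order $n_0b'$, and so are the eigenvalues of the Gram matrix of the powers of $X_i/b'-j$ over $C_j$.

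On this event $D_j=\sum l_iY_i$, where the weights depend only on the design, annihilate $\mathcal P$, and satisfy $\sum|l_i|\le C$ and $\sum l_i^2\le C/(n_0b')$. So $g$ contributes $O((b')^\gamma)$ to $D_j$, and the errors contribute $O_P((n_0b')^{-1/2})$.

If $(j+4)b'\le\theta$, there is no other contribution. If $\theta\in C_{j+1}$, the term $h(x)(x-\theta)_+^q$ vanishes on $C_j$. On $C_{j+3}$ we have $b'<x-\theta<3b'$ and $|h(x)-h(\theta)|\le L(3b')^{\min\{1,\gamma-\bar q\}}$. There the term has constant sign and modulus at least $(b')^{\bar q}/(2L)$, which is of larger order than $\vartheta$. □

*Proof of Lemma 2* On $[-2,2]$ we have $\delta\le\delta+|x|\le3$. Hence
$$m_{q,\delta}\ge c\delta,\qquad m_{r,\delta}\le C\delta^{-(q-r)_+}m_{q,\delta}.\tag{11}$$

(i) For $|x|\le2\delta$ both terms of $k_{q,s}$ are at most $C\delta^q$. For $x>2\delta$ use the mean value theorem, and for $x<-2\delta$ the function vanishes. This proves the first bound.

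If $q\le1/4$, then $\|m_{q,\delta}\|_2^2\le4\delta^{2q+1}\le C\int_0^\delta k_{q,\delta}^2$. If $q\ge1/4$, the inequality $1-z^q\ge(1-z)/4$ on $[0,1]$ gives $k_{q,\delta}\ge c\,m_{q,\delta}$ on $[\delta/2,1]$. Moreover $\|m_{q,\delta}\|_2^2\le C\int_{\delta/2}^1m_{q,\delta}^2$, as one sees by comparing $[0,\delta/2]$ with $[\delta/2,\delta]$ and $[1,2]$ with $[1/2,1]$. Thus $\omega_q(\delta)\asymp\|m_{q,\delta}\|_2$, and the remaining bounds follow from (11).

(ii) The derivative of $k_{z,\delta}(x)$ in $z$ is $x_+^z\ln|x|-(x-\delta)_+^z\ln|x-\delta|$. For $2\delta<x\le2$ its modulus is at most $C\ln(2/\delta)m_{z,\delta}(x)$, by the mean value theorem. On $[0,2\delta]$ its $L^2$-norm is at most $C\delta^{z+1/2}\ln(2/\delta)\le C\ln(2/\delta)\|m_{z,\delta}\|_2$. Integrate over $z$ between $q$ and $r$, and use (11) and (i).

(iii) By scaling, $\omega_q(\delta)^2=\delta^{2q+1}\int_0^{1/\delta}k_{q,1}^2$. For $q_0<1/2$ the integral tends to $c_{q_0}$ by dominated convergence.

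For $q_0=1/2$ we have $k_{q,1}(y)^2=q^2y^{2q-2}+O(y^{2q-3})$ on $y\ge1$. So the integral is $q^2\int_1^{1/\delta}y^{2q-2}dy+O(1)$. It diverges by Fatou's lemma, and it changes by $O(1)$ when $\delta$ is replaced by $s\delta$ with fixed $s>0$.

For $q_0>1/2$ the functions $k_{q,\delta}/\delta$ converge pointwise to $q_0x_+^{q_0-1}$. They are dominated by $Cx_+^{z-1}$ with $1/2<z<\min\{q_0,1\}$, so they converge in $L^2$.

This proves the three asymptotic formulas and the convergence of the ratio, which is locally uniform by monotonicity. For $q_0\le1/2$ the formulas and Fatou's lemma give $\omega_q(\delta)/\delta\to\infty$, whereas $m_{q,\delta}=O(\delta)$ away from $0$. □

For the remaining proofs we split $\Delta_\phi=\Lambda_\eta+K_\phi$ on $I$, where
$$\Lambda_\eta:=F_{t_n,\eta}-F_{t_n,\eta_n},\qquad K_\phi(u):=-A(u)\,k_{r,t-t_n}(u-t_n).$$
Let $\ell_n(u):=1+|\ln|u-t_n||$. All powers of $\ell_n$ have bounded integrals. For $|\eta-\eta_n|\le1$, Taylor's formula gives
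$$|S_n|\le C\ell_n,\qquad|\Lambda_\eta|\le C|\eta-\eta_n|\ell_n,\qquad|\Lambda_\eta-(\eta-\eta_n)^TS_n|\le C|\eta-\eta_n|^2\ell_n^2.\tag{12}$$
Also $S_n\to S$ in $L^2$, because the sequence converges almost everywhere and is bounded in $L^4$.

*Proof of Lemma 3* Clearly $\|\Delta_\phi\|_\infty\le C(1+d_n(\phi))$. This settles the claim on the envelope except for its $L^2$-norm at small $x$. For small $x$ let $\delta$ solve $\omega_{q_n}(\delta)=x$. Then $\delta\ge cx^2$, so $\delta^{-x}\le C$. If $d_n(\phi)\le x$, then Lemma 2(i), (11) and (12) give
$$|\Delta_\phi|\le Cx\ell_n+Cm_{q_n,\delta}(\cdot-t_n).$$
The right side has norm at most $Cx$. Its minimum with the constant bound is the required envelope.

Suppose that the lower bound fails. Then there are points $\phi=\phi^{(n)}$ with $\|\Delta_\phi\|/d_n(\phi)\to0$ along a subsequence. The map $\phi\mapsto F_\phi$ is continuous into $L^2$, and for fixed $(t,r)$ it is linear and injective in $(A,G)$. By compactness $\|F_\phi\|\ge c|(A,G)|$, so the sequence is bounded.

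Any limit point satisfies $F_\phi=F_{\phi_0}$ almost everywhere. The left end of $I$ shows that $G=0$, and comparing supports shows that $A\ne0$ and $t=t_0$. Since $A(t_0)\ne0$, it follows that $r=q_0$ and $A=1$. Thus $\phi^{(n)}\to\phi_0$.

Put $x:=\omega_r(|t-t_n|)+|\eta-\eta_n|$. The argument for the envelope, with $r$ and $q_n$ exchanged, shows that $d_n(\phi)\le Cx$. Hence $\|\Delta_\phi\|/x\to0$. Along a further subsequence $(\eta-\eta_n)/x\to v$ and $\omega_r(|t-t_n|)/x\to y$, where $|v|+y=1$. By (12), $\Lambda_\eta/x\to v^TS$ in $L^2$.

If $q_0\le1/2$, Lemma 2(iii) shows that $K_\phi/x$ concentrates at $t_0$, where $A^2w\to1$. So it tends weakly to $0$ and its norm tends to $y$. Then $\|\Delta_\phi\|^2/x^2\to\|v^TS\|^2+y^2>0$. If $q_0>1/2$, then along a subsequence $\|\Delta_\phi\|/x\to\|v^TS\pm y\psi_1\|>0$. Both cases give a contradiction. □

*Proof of Lemma 4* The subgraphs of the functions $(u,e)\mapsto e\Delta(u)$ and $u\mapsto\Delta(u)^2$ belong to fixed families definable in the real field with exponentiation. This structure is o-minimal (Wilkie 1996), and every definable family of sets in an o-minimal structure is a VC class (Laskowski 1992).

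For a VC-subgraph class with envelope $F$ and i.i.d. observations $O_i$, Theorems 2.6.7 and 2.14.1 of Van der Vaart and Wellner (1996) give
$$E\sup_\varphi\Big|\sum_i(\varphi(O_i)-E\varphi(O_i))\Big|\le C\Big(\sum_iEF(O_i)^2\Big)^{1/2},$$
with $C$ depending only on the VC index. The Borel parametrization ensures the required measurability.

The envelopes $|e|D$ and $D^2$, together with (R1), (R2) and $\nu=Na_n^2$, yield the first and third inequalities. The second follows by taking the expectation of $a_n^2\|R_n\|_\infty\sum D(U_i)$. □

*Proof of Lemma 5* A maximizer exists because $B_H(s)=o(|s|^{2H})$ a.s. as $|s|\to\infty$. A continuous Gaussian process whose increments have positive variance a.s. does not attain its supremum twice (Kim and Pollard 1990, Lemma 2.6).

We now use a standard change of measure. Under $dP_y:=e^{W_H(y)}dP$, the mean of $B_H(s)$ is $\operatorname{Cov}(B_H(s),B_H(y))$. So $W_H(\cdot)-W_H(y)$ has under $P_y$ the law that $W_H(\cdot-y)$ has under $P$. Hence the law of $\tau_H$ is equivalent to each of its translates, which excludes atoms. For $y=2x$,
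$$P(|\tau_H|\ge x)=P(\tau_H>x)+P_y(\tau_H\le x)\ge E\min\{1,e^{W_H(y)}\}=P(|\mathcal N|\ge y^H/2).$$
For $H<1$ this tail is heavier than any normal tail. □

*Proof of Lemma 6* By (R3), $\rho_n=b\delta_n\le Cn^{-\alpha_0/2}$, so $\rho_n^{\min\{q_n,1/4\}}\to0$. By (5) and Lemma 2(i), $1\le CN\delta_n\rho_n^{2\min\{q_n,1/4\}}$. Hence $N\delta_n\to\infty$.

Let $|s|,|v|\le y$. Since $\sqrt\nu q_n\to\infty$, the corresponding $\phi$ lies in $\Theta$ and has $r\ge q_n/2$ for large $n$. The functions $\Delta_\phi$ then have the envelope
$$D=C\nu^{-1/2}\min\{\ell_n,1/q_n\}+Cm_{q_n,y\delta_n}(\cdot-t_n)$$
on $I$. It satisfies $\sqrt\nu\|D\|=O(1)$ and
$$\|a_nD\|_\infty\le C/(\sqrt\nu q_n)+C\rho_n^{\min\{q_n,1\}}\to0.\tag{13}$$

Put $\psi_{n,s}:=-\sqrt\nu\,k_{q_n,s\delta_n}(\cdot-t_n)$. Uniformly in $(s,v)$,
$$\|\sqrt\nu\Delta_\phi-v^TS-\psi_{n,s}\|\to0.\tag{14}$$
For $\Lambda_\eta$ this follows from (12). For $K_\phi$ we use $A\to1$ and Lemma 2(ii) if $|s|\delta_n\ge\nu^{-2}$. Otherwise both $\sqrt\nu K_\phi$ and $\psi_{n,s}$ are negligible by Lemma 2(i).

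By Lemma 2, $\|\psi_{n,s}-\psi_{n,s'}\|\le C|s-s'|^H+o(1)$ uniformly. If $q_0\le1/2$, concentration at $t_0$ gives $\|\psi_{n,s}-\psi_{n,s'}\|\to|s-s'|^H$ and $\psi_{n,s}\to0$ weakly. If $q_0>1/2$, then $\psi_{n,s}\to s\psi_1$ in $L^2$. In both cases the inner products of the functions $\sqrt\nu\Delta_\phi$ converge uniformly to the covariances of $Z$. Since $EZ=-\frac12\operatorname{Var}Z$, Lemma 4 and (13) show that the third term of (4) converges uniformly in probability to $EZ$.

For the first term of (4) we apply the central limit theorem for classes changing with $n$ (Van der Vaart 1998, Theorem 19.28), writing $(U_i,e_i)$ as a function of one uniform variable. Its four conditions hold:

- The covariances converge, by the preceding paragraph and (R2).
- The functions are asymptotically $L^2$-equicontinuous in $(s,v)$, by (14).
- The envelopes are bounded in $L^2$ and satisfy the Lindeberg condition, by (13) and (R2).
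- The uniform entropy integrals are small near zero, uniformly in $n$, by the VC property in the proof of Lemma 4.

So the first term converges in law to $Z-EZ$.

In an undersmoothed model the second term of (4) is negligible by Lemma 4. If $q_0\le1/2$, then $\sqrt\nu\,m_{q_n,y\delta_n}$ is bounded in $L^2[-2,2]$ and concentrates at $0$, so its integral tends to zero. The contribution of $K_\phi$ to the second term is therefore negligible by Lemma 4. By (12) and Chebyshev's inequality,
$$a_n^2\sum(R_n\Lambda_\eta)(U_i)=\frac{v^T}{N}\sum\sqrt\nu\,(R_nS_n)(U_i)+o_P(1)=v^Tz_n+o_P(1),\tag{15}$$
uniformly in $v$. □

*Proof of Lemma 7* Now $|a_n|\asymp1$, $\nu\asymp N$ and $\delta_n^{q_n}\asymp1$. From $1\ge c\nu\delta_n^{2q_n+1}$ we get $\delta_n=O(1/N)$. By (R1) the $\pi_{n,j}$ converge jointly to the $\pi_j$. We may thus restrict attention to indices with $|\pi_{n,j}|\le y_1$, for a large constant $y_1$. For $\phi=(U_{(j)},\eta)$,
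$$\tilde M_n(\phi)=\tilde M_n(t_n,\eta)+\sum_i\big(a_ne_iK_\phi(U_i)-\tfrac12a_n^2K_\phi^2(U_i)\big)+a_n^2\sum_i\big((R_n-\Lambda_\eta)K_\phi\big)(U_i).$$

Put $\xi_n:=a_n\nu^{-1/2}\sum_{U_i\in I}e_iS_n(U_i)$. Chebyshev's inequality gives $N^{-1}\sum_{U_i\in I}(S_nS_n^T)(U_i)\to\Gamma$ in probability. We apply Lemma 4 to the Taylor remainders in (12), and use (15), whose proof did not involve the regime. The first summand is then $v^T(\xi_n+z_n)-\frac12v^T\Gamma v+o_P(1)$.

By Lemma 2(i) and (11), $|K_\phi|\le Cm_{0,y_1/N}(\cdot-t_n)$ for all $|t-t_n|\le y_1/N$. Also $|R_n-\Lambda_\eta|\le C\ell_n/\sqrt\nu$. So the expected supremum of the last summand is $O(N^{-1/2}\ln^2N)$.

In the middle summand consider first the points with $N|U_i-t_n|>y_2$. There the envelope has squared norm at most $Cy_1^2/(Ny_2)$. By Lemma 4, the expected supremum of their contribution is at most $C(y_1y_2^{-1/2}+y_1^2y_2^{-1})$, which is small for large $y_2$.

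The number of remaining points is $O_P(1)$, and for them
$$a_nK_\phi(U_{(i)})=a_nN^{-r}A(U_{(i)})\big((\pi_{n,i}-\pi_{n,j})_+^r-(\pi_{n,i})_+^r\big)=a\big(1_{\{i>j\}}-1_{\{i>0\}}\big)+o_P(1).$$
Here we used that $r\to0$, that $(r-q_n)\ln N\to0$, and that the limiting points are distinct and nonzero. Letting $y_2\to\infty$, we find that the middle summand is $V_n(j)+o_P(1)$, where $V_n$ is defined like $V$ from the variables $\zeta_{n,(i)}$ attached to the $U_{(i)}$.

Given the design, these variables are i.i.d. and converge in law to $\zeta$. By (12), $N^{-2}\sum_{U_i\in I}|S_n(U_i)|^4\to0$ in probability, so $N^{-1/2}\max_{U_i\in I}|S_n(U_i)|\to0$ in probability. Deleting the terms with $|i|\le y$ therefore changes $\xi_n$ by $o_P(1)$. Given the design, the remaining sum is independent of $(V_n(j))_{|j|\le y}$, and by Lindeberg's theorem its conditional law tends in probability to $\mathcal N(0,\Gamma)$. This proves the joint convergence. □
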